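# The Memory Cost of Near-Optimal Entropy: A Tight Tradeoff for Exact Streaming Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much memory it takes to make a sampler entropy-efficient. A sampler is modeled as a branching program that flips fair coins and prints $T$ bits in order, and its memory is the logarithm of its width. Suppose that a distribution $P$ has a sampler of width $k$, and that we require an exact sampler using at most $H(P)+\tau$ flips in expectation. For $512\le k\le 2^T$ and $4\le\tau\le T$, we prove that the worst-case memory needed is
$$\Theta\Big(\min\Big\{T,\ \log\binom{k+\lceil T/\tau\rceil}{k}\Big\}\Big).$$
Thus the $H(P)+6$ guarantee, which the Fast Loaded Dice Roller achieves in linear size for a list of weights, can force an exponential increase in memory for a distribution given by a program. For $k$ large and $\varepsilon=\tau/T\le k^{-20}$, we also prove that $\Omega(k\log(1/\varepsilon))$ bits remain necessary if total variation error $\varepsilon$ is allowed. The same bound holds for streaming decompression with redundancy $\tau$ and an unrestricted encoder.

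## 1 INTRODUCTION

Consider the problem of generating a random string from a distribution $P$ on $\{0,1\}^T$ using fair coin flips. Knuth and Yao (1976) show that the least expected number of flips lies between $H(P)$ and $H(P)+2$, where $H$ is the Shannon entropy. Their sampler can be enormous, which led Saad et al. (2020) to ask for one that is efficient in both entropy and space. Their Fast Loaded Dice Roller (FLDR) answers this question when $P$ is an explicit list of integer weights.

Many distributions are too large to list, and are given instead by a small program that samples them. A hidden Markov model is the standard example. Such a program wastes entropy, since it spends flips on internal choices that its output does not fully reveal. The question of Saad et al. then takes a more general form: *can every space-efficient sampler be made entropy-efficient, and at what cost in space?*

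This paper determines that cost up to a constant factor, for samplers modeled as branching programs. Let the given sampler have width $k$, and hence $\log k$ bits of memory. Allow one wasted flip for every $N$ output bits. For $512\le k\le2^T$ and $1\le N\le T/4$, the worst-case memory of an exact sampler is of order $\min\{T,\Phi(k,N)\}$, where
$$
\Phi(k,N):=\begin{cases}N\log(2k/N)&\text{if }N\le k,\\ k\log(2N/k)&\text{if }N\ge k.\end{cases}\tag{1}
$$
This function has the same order as $\log\binom{k+\lceil N\rceil}{k}$.

For long outputs, therefore, limiting the waste to $\varepsilon$ flips per output bit multiplies the memory by $\Theta(1/\varepsilon)$ in the worst case, as long as $\varepsilon\ge k^{-1/2}$. At $\varepsilon=1/k$ the memory has grown from $\log k$ bits to $\Theta(k)$ bits. To the best of our knowledge, previous space lower bounds for entropy-efficient streaming sampling were only logarithmic in $1/\varepsilon$ or $T$ (Draper and Saad, 2026b; Draper et al., 2026).

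Section 2 defines the model, states the main theorem, and reviews earlier work. Section 3 proves the lower bound. Section 4 gives a matching sampler, which uses FLDR as a subroutine. Section 5 extends the lower bound, for small $\varepsilon$, to approximate samplers and decoders.

## 2 PRELIMINARIES

Logarithms are in base 2, $[k]:=\{1,\dots,k\}$, and $h_2$ is the binary entropy function.

**Sampling programs.** We use a layered version of the discrete distribution generating trees of Knuth and Yao, with back-edges allowed.

**Definition 2.1.** A *program* of length $T$ consists of finite layers of nodes $V_1,\dots,V_T$, a start node in $V_1$, and a final layer $V_{T+1}$ containing one halting node. Each node in $V_t$, $t\le T$, is one of two kinds:

- A *flip node* consumes a fair bit and follows one of two edges, both leading into $V_t$.
- An *output node* prints a fixed bit and follows an edge into $V_{t+1}$.

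An output node must be reachable from every flip node. The *width* is $\max_t|V_t|$ and the *memory* is the logarithm of the width. If the program prints $Z\sim P$ using $L$ flips, its *toll* is $\mathbb E[L]-H(P)$.

The model is nonuniform: the position $t$ and the transition table are not charged to memory. It is a random-bit version of the small-space sources of Kamp et al. (2011); see also Chattopadhyay et al. (2022). Our lower bounds count only the nodes at which a layer can be entered, so they hold even if temporary workspace is free.

A halting run with $L$ flips has probability $2^{-L}$, so $\mathbb E[L]$ is the entropy of the run. Hence, for any function $W$ of the run,
$$\mathbb E[L]\ge H(W,Z).\tag{2}$$

**Problem Formulation.** Let $M(k,T,\tau)$ be the least $S$ with the following property. Every distribution generated by a program of length $T$ and width at most $k$ is generated exactly by a program with memory at most $S$ and toll at most $\tau$.

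**Theorem 2.2 (Main theorem).** *There are absolute constants $c,C>0$ such that, for all $512\le k\le 2^T$ and $4\le\tau\le T$, with $N:=T/\tau$,*
$$c\min\{T,\Phi(k,N)\}\le M(k,T,\tau)\le C\min\{T,\Phi(k,N)\}.$$

**Example 2.3.** Let $n$ be a power of two. Choose a hidden position $i\in[n]$ uniformly, and print a uniform string $x\in\{0,1\}^n$. Then print $y\in\{0,1\}^n$, where $y_i=x_i$ and the other bits are fresh. Repeat this 13 times. The program has length $26n$, width at most $8n$, and toll at most $13\log n$. Proposition 3.2 shows that every exact program for this distribution with toll at most 6 has width greater than $2^{n/8192}$.

We will use the following guarantee for FLDR.

**Theorem 2.4 (Saad et al., 2020).** *A distribution $p$ given by $n>1$ positive integer weights with sum $m$ has an exact sampler with at most $2(n+1)\lceil\log m\rceil$ nodes that uses fewer than $H(p)+6$ flips in expectation.*

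**Earlier work.** For explicit weights, Draper and Saad (2025) reduce the toll of FLDR to 2. For sequences, Draper and Saad (2026a) lose $\varepsilon$ flips per output using $O(\log(1/\varepsilon))$ bits of state when denominators are bounded. Draper et al. (2026) obtain total loss $O(\log T)$ with $O(\log T)$ bits of state. Both sequential samplers are handed the law of the next output given all previous outputs, and are not charged for the memory needed to track that law. Our model charges for it. Draper and Saad (2026b) prove an $\Omega(\log(1/\varepsilon))$ lower bound for independent outputs by a Diophantine argument. The obstruction studied here is hidden state.

In compression, Trevisan et al. (2005) encode logspace-samplable sources to length $H(P)+O(1)$ in polynomial time. Gagie (2007) proves memory–redundancy tradeoffs for one-pass compression of an unknown source, whereas our source is known. Feng and Meng (2026) bound the memory of recursive predictors for hidden-state sources. A sampler is less constrained than a predictor, since its state can be random and can anticipate future outputs.

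## 3 COMPLEXITY OF ENTROPY-EFFICIENT SAMPLING

This section proves the lower bound in Theorem 2.2.

Let $\Omega$ be the set of bit strings of some fixed length. A *block source* prints $B$ independent pairs $(X_1,Y_1),\dots,(X_B,Y_B)$ in order. Each pair has law $F(x,y)/|\Omega|^2$ on $\Omega^2$, with both marginals uniform. We allow fixed padding zeros between pairs and at either end, and omit them from the notation.

### 3.1 Recoupling

An exact sampler can never make a string more likely than it should be, even an atypical one. We exploit this by rearranging its runs into unlikely strings without changing their average cost. For one pair, the resulting quantity is the maximal cross-entropy that Yu and Tan (2020) use to study exact common information. The next lemma adds it up over all pairs, even though the sampler may recycle randomness between them.

**Lemma 3.1.** *Suppose a program with memory $S$ generates a block source exactly. Then there is a random pair $(\alpha,\beta)$ of distributions on $\Omega$ such that:*

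1. *$\mathbb E[\alpha(x)\beta(y)]=F(x,y)/|\Omega|^2$ for all $x,y$.*
2. *$\mathbb E[H(\alpha)]$ and $\mathbb E[H(\beta)]$ are both at least $\log|\Omega|-S$.*
3. *If, given $(\alpha,\beta)$, the pair $(\tilde X,\tilde Y)$ is any coupling of $\alpha$ and $\beta$, then the toll is at least $B\cdot\mathbb E[\log(1/F(\tilde X,\tilde Y))]$.*

*Proof.* Let $W_j$ be the node entered just after $X_j$ is printed, and let $W:=(W_1,\dots,W_B)$. These nodes cut the output $Z$ into *segments*
$$X_1,\quad(Y_1,X_2),\quad\dots,\quad(Y_{B-1},X_B),\quad Y_B.$$
By the Markov property, the segments are independent given $W$. Let $\alpha_{j,w}$ and $\beta_{j,w}$ be the laws of $X_j$ and $Y_j$ given $W=w$. Set $(\alpha,\beta):=(\alpha_{J,W},\beta_{J,W})$ for an independent uniform $J\in[B]$.

Claim 1 holds because $X_j$ and $Y_j$ lie in different segments. Since the $X_j$ are independent, $\sum_jI(X_j;W)\le H(W)\le BS$. The same holds for the $Y_j$, which gives claim 2.

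For claim 3, fix $W=w$ and build a string $\tilde Z$ from left to right. Draw $\tilde X_1\sim\alpha_{1,w}$. Draw $\tilde Y_j$ given $\tilde X_j$ from the chosen coupling of $\alpha_{j,w}$ and $\beta_{j,w}$. Draw $\tilde X_{j+1}$ from the law of $X_{j+1}$ given $W=w$ and $Y_j=\tilde Y_j$. By induction, each segment of $\tilde Z$ has the same conditional law as the corresponding segment of $Z$.

Put $Q_w(z):=\Pr[W=w,Z=z]$. For fixed $w$, the function $\log Q_w$ is a sum of functions of single segments. Therefore
$$H(W,Z)=\mathbb E\log\frac1{Q_W(Z)}=\mathbb E\log\frac1{Q_W(\tilde Z)}.$$
Exactness gives $Q_w(z)\le P(z)$ for every $w$ and $z$. By (2),
$$\mathbb E[L]\ge\mathbb E\log\frac1{P(\tilde Z)}=2B\log|\Omega|+\sum_{j=1}^B\mathbb E\log\frac1{F(\tilde X_j,\tilde Y_j)}.$$
Finally, $H(P)\le2B\log|\Omega|$. ∎

### 3.2 Hidden Agreements

Let $n$ be a power of two and $1\le d\le n$. Call a list of $d$-element subsets of $[n]$ *spread* if every $A\subseteq[n]$ with $|A|\le n/16$ contains at most a $4^{-d}$ fraction of its members. For $d=1$, the list of all singletons is spread.

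There is always a spread list of length $m=2n4^d$. To see this, choose the members independently and uniformly. A fixed $A$ with $|A|\le n/16$ contains at least $2n$ of them with probability at most
$$\binom{m}{2n}16^{-2nd}\le(e4^{-d})^{2n}<2^{-n},$$
and there are at most $2^n$ sets $A$.

The *agreement source* has $\Omega=\{0,1\}^n$. To print a pair, choose a uniform member $E$ of a spread list and print a uniform $x$. Then print a string $y$ that copies $x$ on $E$ and is fresh elsewhere. Thus
$$F(x,y)=2^d\Pr_E[x\text{ and }y\text{ agree on }E].$$
A program selects $E$ with $m-1$ flip nodes, and then remembers $E$ and at most $d$ bits. Each such state needs at most three nodes per layer, so the width is at most $4m2^d$. For $m=2n4^d$ this is $8n8^d$.

**Proposition 3.2.** *An exact program for the agreement source with memory $S\le n/8192$ has toll at least $Bd/2$.*

*Proof.* Take $(\alpha,\beta)$ from Lemma 3.1. We couple them sequentially, as in Marton (1986), so that they mostly disagree. Let
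$$a_i:=\alpha(x_i=1\mid\tilde X_{<i}),\qquad a_i':=\beta(y_i=1\mid\tilde Y_{<i}).$$
With independent uniform $U_i\in(0,1)$, set $\tilde X_i:=\mathbf 1[U_i<a_i]$ and $\tilde Y_i:=\mathbf 1[U_i>1-a'_i]$. Given the past, these bits agree with probability
$$|a_i+a'_i-1|\le|a_i-\tfrac12|+|a'_i-\tfrac12|.$$
The inequality $1-h_2(a)\ge2(a-\frac12)^2$, the chain rule, and Lemma 3.1(2) give $\sum_i\mathbb E(a_i-\frac12)^2\le S/2$. The same holds for $a_i'$. By Cauchy–Schwarz, the expected fraction of agreeing positions is at most $\sqrt{2S/n}\le1/64$.

So with probability at least $3/4$ there are at most $n/16$ agreements, in which case $F\le2^{-d}$. In every case $F\le2^d$. Hence $\mathbb E\log(1/F)\ge d/2$, and Lemma 3.1(3) applies. ∎

### 3.3 Hidden Correlations

When $N\gg k$, we must force the sampler to store many bits for each hidden state. Let $r$ be a power of two, $q=2^b$, and $\eta=2^{-h}$ for integers $b,h\ge1$. The *correlation source* has $\Omega=\{0,\dots,q-1\}^r$, written in binary, and
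$$F=1+\eta G,\qquad G(x,y):=\frac1r\sum_{i=1}^r\varphi(x_i)\varphi(y_i),\qquad\varphi(a):=\frac{2a+1-q}{q}.\tag{3}$$

**Lemma 3.3.** *The correlation source, with $h$ padding zeros before each pair, has a program of width at most $32r$.*

*Proof.* Flip one coin before each padding zero. Unless all $h$ are heads, print a uniform pair. Otherwise choose a uniform $i\in[r]$ and a uniform sign $\sigma$. Identify the bits $0,1$ with the signs $-1,+1$. While printing $x_i$, most significant bit first, flip a coin before each bit until the first head, and force that bit to equal $\sigma$. Do the same, independently, for $y_i$. All other bits are uniform.

If $\sigma_t(a)$ is the sign of the $t$th bit of $a$, then $\varphi(a)=\sum_{t\le b}2^{-t}\sigma_t(a)$. So, given $i$ and $\sigma$, the pair has density $(1+\sigma\varphi(x_i))(1+\sigma\varphi(y_i))$ relative to the uniform law. Averaging gives (3).

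The program remembers either that the pair is uniform, or else $i$, $\sigma$, and one flag. These $4r+1$ states need at most five nodes each, and selecting $(i,\sigma)$ needs fewer than $2r$ more. ∎

The distributions $\alpha$ and $\beta$ may now be far from uniform, so the previous coupling does not suffice. We instead reveal the two vectors in opposite orders. This is a discrete analogue of the time reversal in Courtade et al. (2024).

**Lemma 3.4.** *Let $\alpha,\beta$ be distributions on $\{0,\dots,q-1\}^r$, and put*
$$u_i:=1-\mathbb E_\alpha\max_a\alpha(x_i=a\mid x_{<i}),\qquad v_i:=1-\mathbb E_\beta\max_a\beta(y_i=a\mid y_{>i}).$$
*There is a coupling $(X,Y)$ of $\alpha$ and $\beta$ with $\operatorname{Cov}(X_i,Y_i)\le-u_iv_i/4$ for every $i$.*

*Proof.* Let $U_1,\dots,U_r$ be independent and uniform on $(0,1)$. For $i=1,\dots,r$, let $X_i$ be the $U_i$-quantile of $\alpha(\cdot\mid X_{<i})$. For $i=r,\dots,1$, let $Y_i$ be the $(1-U_i)$-quantile of $\beta(\cdot\mid Y_{>i})$.

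Condition on $(U_{<i},U_{>i})$. The conditional mean of $X_i$ depends only on $U_{<i}$, and that of $Y_i$ only on $U_{>i}$. These means are independent, so $\operatorname{Cov}(X_i,Y_i)$ equals the expected conditional covariance.

Let $a_s$ and $a'_t$ be the conditional probabilities of $X_i>s$ and $Y_i>t$, for integers $s,t\ge0$. Almost surely, $X_i=\sum_s\mathbf 1[U_i>1-a_s]$ and $Y_i=\sum_t\mathbf 1[U_i<a'_t]$. The $s$th and $t$th indicators have covariance
$$-\min\{a_sa'_t,\ (1-a_s)(1-a'_t)\}\le-a_s(1-a_s)\,a'_t(1-a'_t).$$
If $X_i'$ is a conditionally independent copy of $X_i$, then, still under the conditioning,
$$2\sum_sa_s(1-a_s)=\mathbb E|X_i-X_i'|\ge\Pr[X_i\ne X_i']\ge1-\max_a\alpha(x_i=a\mid X_{<i}).$$
The analogous bound holds for $Y_i$. The two right-hand sides are independent, with means $u_i$ and $v_i$, which proves the lemma. ∎

**Proposition 3.5.** *Let $b\ge8$ and $\eta=1/(4q^2)$. An exact program for the correlation source with memory $S\le rb/8$ has toll at least $B\eta^2$.*

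*Proof.* Apply Lemma 3.4 to the pair $(\alpha,\beta)$ from Lemma 3.1. Use a bar for the average over $i$ and $(\alpha,\beta)$. Fano's inequality and the chain rule give $b-S/r\le1+b\bar u$, so $\bar u\ge3/4$. Likewise $\bar v\ge3/4$. Since $uv\ge u+v-1$ on $[0,1]^2$, we get $\overline{uv}\ge1/2$.

Under the uniform law, $G$ has mean zero, and $|G|\le1$. By Lemma 3.1(1), the mean of $G$ under the independent coupling of $\alpha$ and $\beta$ is
$$\mathbb E_{\rm unif}[G(1+\eta G)]\le\eta.$$
The function $\varphi$ is affine with slope $2/q$. So the coupling of Lemma 3.4 lowers this mean by at least $\overline{uv}/q^2\ge2\eta$, giving $\mathbb E[G(\tilde X,\tilde Y)]\le-\eta$. As $\log(1/F)\ge-\eta G\log e$, Lemma 3.1(3) completes the proof. ∎

### 3.4 Proof of the Lower Bound in Theorem 2.2

In each case we give a distribution of width at most $k$, padded to length $T$. We then bound the memory $S$ of any exact program for it with toll at most $T/N$.

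*Case 1: $N<32$.* Print a uniform string of $n=\lfloor\frac12\log k\rfloor$ bits twice. This takes width $3\cdot2^n\le k$ and length $2n\le T$. Distinct first halves must lead to distinct nodes, so $S\ge n=\Omega(\Phi)$.

*Case 2: $32\le N\le k/16$.* Let $d:=\lfloor\frac14\log(k/N)\rfloor\ge1$, and let $n$ be the largest power of two at most $\min\{Nd/16,T/2\}$. Both terms are at least $2d$, so $n\ge d$. The agreement source has width at most $8n8^d\le N16^d\le k$. It fits $B\ge T/(4n)$ pairs, and $Bd/2\ge2T/N$. By Proposition 3.2, $S>n/8192=\Omega(\min\{T,\Phi\})$.

*Case 3: $k/16<N<2^{40}k$.* Here $\Phi=O(k)$. The toll is at most $T/N'$ for $N':=k/16\ge32$. The argument of Case 2, applied to $N'$, gives $S=\Omega(\min\{T,k\})$.

*Case 4: $N\ge2^{40}k$.* Let $r$ be the largest power of two at most $k/32$. Take $b:=\lfloor\frac15\log(N/k)\rfloor\ge8$ and $\eta:=1/(4q^2)$. A padded pair of the correlation source has length at most $5rb\le T$, so we can fit $B\ge T/(10rb)$ pairs. Since
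$$160\,rbq^4\le5kb\,2^{4b}<k2^{5b}\le N,$$
we have $B\eta^2>T/N$. By Proposition 3.5, $S>rb/8=\Omega(\Phi)$. ∎

## 4 A MATCHING SAMPLER

The given program wastes flips by committing to a hidden node. Tracking the exact posterior distribution of that node avoids the waste, but the posterior needs ever more precision. Rounding it would change the output law. We instead write the posterior as an *exact mixture* of distributions from a small dictionary, with mixture weights of low entropy.

Fix integers $1\le s\le k$ and $\rho\ge2$. Partition $[k]$ into $\lceil k/s\rceil$ groups of size at most $s$. The dictionary $\mathcal D$ consists of the distributions $z/\|z\|_1$, where $z\ne0$ is a nonnegative integer vector supported in one group and $\|z\|_1\le\rho s$. It contains every point mass, and
$$|\mathcal D|\le k\binom{\rho s+s}{s}\le k\,(e(\rho+1))^s.\tag{4}$$

**Lemma 4.1.** *Every nonzero $v\in\mathbb R_{\ge0}^k$ can be written as $v=\sum_{j\le4k}\lambda_jg_j$, with $g_j\in\mathcal D$ and $\lambda_j\ge0$, so that the distribution $\lambda/\|v\|_1$ has entropy at most*
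$$\theta:=\log\lceil k/s\rceil+6/\sqrt\rho.$$
*If the entries of $v$ are integer multiples of $1/m$, then the $\lambda_j$ are integer multiples of $1/(ms\rho^s)$.*

*Proof.* Choosing a group costs entropy at most $\log\lceil k/s\rceil$. Let $p$ be the normalized restriction of $v$ to a group of positive mass. Set $p^{(0)}:=0$ and $p^{(j)}:=\lfloor s\rho^jp\rfloor/(s\rho^j)$, coordinatewise.

The vector $s\rho^j(p^{(j)}-p^{(j-1)})$ is nonnegative and integral. Its entries sum to at most $\rho s$: this is immediate for $j=1$, and for $j\ge2$ each entry is less than $\rho$. So each increment $p^{(j)}-p^{(j-1)}$ is a multiple of a dictionary element. Use the first $s$ increments as terms $1,\dots,s$. Split the remainder $p-p^{(s)}$ into point masses, numbered $s+1,\dots,2s$. There are at most $2s\lceil k/s\rceil\le4k$ terms over all groups, and their weights have the stated denominator.

Let $J$ be the number of a term chosen according to its mass. Since $\|p-p^{(j)}\|_1\le\rho^{-j}$,
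$$\mathbb E[J-1]\le\sum_{j=1}^{s-1}\rho^{-j}+s\rho^{-s}\le3/\rho.$$
A nonnegative integer variable with mean $\mu$ has entropy at most that of a geometric variable, namely $\log(1+\mu)+\mu\log(1+1/\mu)\le3\sqrt\mu$. Thus $H(J)\le6/\sqrt\rho$. ∎

Now take a program of width $k$ for $P$, and identify each layer with a subset of $[k]$. Cut the output into $R=\lceil T/\ell\rceil$ words of $\ell$ bits, the last possibly shorter. Let $A_i^z(u,v)$ be the probability that the program, started at node $u$ at the beginning of word $i$, prints $z$ and arrives at node $v$.

> **Algorithm 1: Posterior splitting (sketch)**
>
> 1. Let $g$ be the point mass at the start node.
> 2. For $i=1,\dots,R-1$: for each word $z$, write $gA_i^z=\sum_j\lambda_{z,j}\,g_{z,j}$ using Lemma 4.1. Draw the label $(z,j)$ with probability $\lambda_{z,j}$, print $z$, and set $g\gets g_{z,j}$.
> 3. Draw the label $z$ with probability $\|gA_R^z\|_1$, and print it.

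**Lemma 4.2.** *Algorithm 1 prints a sample from $P$. Its label sequence has entropy at most $H(P)+(R-1)\theta$. Each label distribution has a common denominator at most $4^{k\ell}s^2\rho^{s+1}$.*

*Proof.* Let $g_i$ be the value of $g$ after $i<R$ words. By linearity and induction,
$$\mathbb E\big[g_i\,\mathbf 1[\text{the printed words are }z_1,\dots,z_i]\big]=g_0A_1^{z_1}\cdots A_i^{z_i}.$$
Multiplying by $A_R^{z_R}$ shows that the output has law $P$.

Given the earlier labels, the $i$th word has entropy at most $H(Z_i\mid Z_{<i})$. Given that word as well, the index $j$ has entropy at most $\theta$. The chain rule gives the entropy bound.

In a single layer, let $K$ be the matrix that counts edges between flip nodes. The exit probabilities solve an integer linear system with the nonsingular matrix $2I-K$. Each row has $\ell_1$ norm at most 4, so by Cramer's rule they have a common denominator at most $4^k$. Also, $g$ has denominator at most $\rho s$. Lemma 4.1 now gives the last claim. ∎

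It remains to draw the labels, and a constant toll for each would be too much. We use the interval algorithm of Han and Hoshi (1997) at finite precision, as in Uyematsu and Li (2003), and restore exactness by sending the rounding error to FLDR. The state resembles the recycled uniform state of Draper and Saad (2026a) and Draper et al. (2026). Here its bits are read only on demand, so little is left unused at the end.

**Lemma 4.3.** *Consider a process with $R$ stages and at most $\Delta$ control states per stage. In each stage, the control state determines a distribution on at most $\nu$ labels with common denominator at most $m$. The control state and label determine a nonempty output word, of length fixed by the stage, and the next control state. For every $0<\gamma\le1$, a program simulates this process exactly with*
$$\mathbb E[L]\le H(\text{labels})+R\gamma+3$$
*and memory $O(\log(2\Delta\nu/\gamma)+\log\log(4m))$.*

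*Proof.* Let $\zeta:=(\gamma/(\nu+8))^2$ and $D:=\lceil\log(\nu/\zeta)\rceil$. We maintain an integer $\Lambda\in[2^D,2^{D+1})$ and a real number $V$ that is uniform on $[0,\Lambda)$ given the cells and labels drawn so far. Initially $\Lambda=2^D$ and $V=2^DU$, with $U$ uniform on $[0,1)$.

To draw a label from $p$, divide $[0,\Lambda)$ into cells of lengths $c_i:=\lfloor\Lambda p_i\rfloor$ and an escape cell of length $c_0:=\Lambda-\sum_ic_i<\nu$. If $V$ lies in cell $i$, the label is $i$. If $V$ lies in the escape cell, draw the label by FLDR with probabilities $(\Lambda p_i-c_i)/c_0$, using separate flips. Label $i$ then has total probability $p_i$. Finally, subtract the left endpoint of the cell from $V$, and set $\Lambda$ to the length of the cell. Double both until $\Lambda\ge2^D$.

*Memory.* We store only an interval $[a,a+2^u)\subseteq[0,\Lambda)$ containing $V$, with integers $a,u\ge0$. While this interval meets more than one cell, we read the next bit of $U$ and keep the corresponding half. Cells have integer endpoints, so this stops by the time $u=0$. Subtraction and doubling preserve the form of the interval. A node records the control state, the triple $(\Lambda,a,u)$, and possibly an FLDR node or the label being printed. The FLDR weights can be taken to be integers with sum at most $m\nu$, so Theorem 2.4 gives the memory bound.

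*Flips.* Fix the bits supplied to FLDR. Each possible sequence of cells then corresponds to an interval $I$ of values of $U$. Its length is the product, over all stages, of the cell length divided by $\Lambda$. We read bits of $U$ only until their dyadic interval lies in $I$. At most two dyadic intervals of length $2^{-t}$ meet $I$ without lying inside it. Hence, given $U\in I$, the expected number of bits read is at most
$$\sum_{t\ge0}\min\{1,2^{1-t}/|I|\}\le\log(1/|I|)+3.$$

Averaging over all bits, $\mathbb E\log(1/|I|)$ is the sum of the expected entropies of the cell distributions. A cell is determined by the label and by whether an escape occurred, and an escape has probability at most $\zeta$. So each cell distribution has entropy at most $H(p)+h_2(\zeta)\le H(p)+2\sqrt\zeta$. FLDR adds at most $\zeta(\log\nu+6)$ expected flips per stage. The two excess terms sum to at most $\gamma$. ∎

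*Proof of the upper bound in Theorem 2.2.* Write $\Phi=\Phi(k,N)$. From (1), $\Phi$ is at least both $\min\{k,N\}$ and $\log(2\max\{k,N\}/\min\{k,N\})$. Hence $\log k$ and $\log N$ are at most $2\Phi$. Choose
$$s:=\min\{k,\lceil N\rceil\},\quad\rho:=4\lceil N/k\rceil^2,\quad\ell:=\min\{T,\lceil32\Phi\rceil\},\quad\gamma:=\frac1{8N}.$$
If $N\le k$, then $\theta\le\log(2k/N)+3$. If $N>k$, then $\theta\le3k/N$. In both cases $\theta\le4\Phi/N$. Also $R-1\le T/(32\Phi)$ and $R\le T$. By Lemmas 4.2 and 4.3, the toll is at most
$$(R-1)\theta+R\gamma+3\le\frac\tau8+\frac\tau8+3\le\tau.$$

There are $\nu\le4k2^\ell$ labels per stage, and (4) gives $\log|\mathcal D|=O(\Phi)$. The denominators satisfy $\log\log(4m)=O(\log(k\ell N))$. So the memory is $O(\Phi)$. If $T\le\Phi$, then $R=1$ and there is only one control state. The memory is then $O(T+\log k+\log N)=O(T)$. ∎

## 5 APPROXIMATE SAMPLING AND DECODING

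Section 3 uses exactness on very unlikely strings, so a small sampling error might seem to remove the memory cost. When $N$ is a large enough power of $k$, an error of $1/N$ does not.

A program can also be read as a streaming *decoder*, whose input bits are a codeword. Let $\ell(z)$ be the length of the shortest input that makes it print $z$. Its *redundancy* for $P$ is $\mathbb E_P[\ell(Z)]-H(P)$. The encoder is unrestricted: it sees all of $z$ and may use any amount of time and memory.

**Theorem 5.1.** *There are absolute constants $c>0$ and $k_0$ with the following property. If $k\ge k_0$ and $k^{20}\le N\le T$, then there is an explicit distribution $P$ on $\{0,1\}^T$, generated in width at most $k$, for which each of the following needs memory at least $c\,k\log N$:*

1. *any decoder with redundancy at most $3T/N$;*
2. *any program with $\mathbb E[L]\le H(P)+T/N$ whose output is within total variation distance $1/N$ of $P$.*

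The proof is in Appendix A. An exact sampler is a decoder whose redundancy is at most its toll. So for $T\ge4N$, Theorem 2.2 shows that both bounds are tight up to a constant factor.

## 6 CONCLUSION

This paper has determined, up to a constant factor, the worst-case memory needed to reduce the toll of a branching-program sampler to any $\tau\ge4$. Near-optimal entropy and small size are compatible for a list of weights, but for a program the first can force an exponential loss in the second. The leading constants remain open, as does the tradeoff for approximate samplers and decoders when $N<k^{20}$.

## References

- E. Chattopadhyay, J. Goodman, and D. Zuckerman. The space complexity of sampling. *ITCS*, 2022.
- T. A. Courtade, M. Fathi, and D. Mikulincer. Stochastic proof of the sharp symmetrized Talagrand inequality. arXiv:2407.09465, 2024.
- T. L. Draper, D. G. Harris, and F. A. Saad. Online random sampling with real probabilities. arXiv:2607.13828, 2026.
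- T. L. Draper and F. A. Saad. Efficient rejection sampling in the entropy-optimal range. arXiv:2504.04267, 2025.
- T. L. Draper and F. A. Saad. Efficient online random sampling via randomness recycling. *SODA*, 2026a.
- T. L. Draper and F. A. Saad. Space–entropy lower bounds for random sampling. arXiv:2607.14503, 2026b.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.
- P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.
- T. Gagie. A nearly tight memory-redundancy trade-off for one-pass compression. arXiv:0708.1877, 2007.
- T. S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Trans. Inf. Theory* 43, 1997.
- J. Kamp, A. Rao, S. Vadhan, and D. Zuckerman. Deterministic extractors for small-space sources. *J. Comput. Syst. Sci.* 77, 2011.
- D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, 1976.
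- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* 32, 1986.
- F. A. Saad, C. E. Freer, M. C. Rinard, and V. K. Mansinghka. The Fast Loaded Dice Roller: A near-optimal exact sampler for discrete probability distributions. *AISTATS*, 2020.
- L. Trevisan, S. Vadhan, and D. Zuckerman. Compression of samplable sources. *Comput. Complexity* 14, 2005.
- T. Uyematsu and Y. Li. Two algorithms for random number generation implemented by using arithmetic of limited precision. *IEICE Trans. Fundamentals* E86-A, 2003.
- L. Yu and V. Y. F. Tan. On exact and ∞-Rényi common informations. *IEEE Trans. Inf. Theory* 66, 2020.

## A PROOF OF THEOREM 5.1

**Reduction to decoders.** Given a program as in part 2, add an initial flip that chooses between running it and printing $T$ raw input bits. This increases the width by at most 4. The new codeword lengths are at most $1+\min\{T,\ell(z)\}$. Their mean under $P$ is at most
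$$1+\mathbb E[L]+T/N\le H(P)+3T/N.$$
So it suffices to prove part 1.

**The source.** Use the correlation source (3), where $r$ is the largest power of two at most $k/32$, and
$$b:=\lfloor\tfrac1{20}\log N\rfloor,\qquad\eta:=1/(rq^2).$$
Group the pairs into *windows* of $n:=\lceil C_1(rb)^2\eta^{-4}\rceil$ pairs, for a large absolute constant $C_1$. A padded window has length $O(r^7b^3q^8)=O(N^{4/5})$. Let $P$ consist of as many windows as fit, say $R$, followed by zeros. If $k_0$ is large enough, then $R\ge1$, $3T/(NR)\le10^{-6}$, and $rb\ge40$.

Suppose that a decoder has redundancy at most $3T/N$ and memory $S\le rb/16$. We derive a contradiction, which proves the theorem. We may assume that the decoder always prints zeros at padding positions, since relabeling those nodes lengthens no codeword of a string in the support of $P$.

**Step 1: in some window, encoded runs resemble random runs.** Draw $Z\sim P$ and run the decoder on a shortest codeword for $Z$. Let $Z^i$ be the output in window $i$, and let $V_{i-1},V_i$ be the nodes at its two ends. Let $W^i$ list the nodes entered just after each $X$ in the window. Write $Q_i(z,w,v\mid v')$ for the probability of such a record when the decoder starts window $i$ at $v'$ and reads fair bits.

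A codeword of length $\ell$ has probability $2^{-\ell}$ under fair bits, so
$$\ell(Z)\ge\sum_i\log\frac1{Q_i(Z^i,W^i,V_i\mid V_{i-1})}.$$
Also $H(Z)\le\sum_iH(Z^i,V_i\mid V_{i-1})$. Hence some window $i$ satisfies
$$\mathbb E\log\frac1{Q_i(Z^i,W^i,V_i\mid V_{i-1})}-H(Z^i,V_i\mid V_{i-1})\le10^{-6}.\tag{5}$$

Fix this window and put $\omega:=(V_{i-1},W^i,V_i)$. Let $P^*$ be the law of $(Z^i,\omega)$, so that its first marginal $p$ is the law of $n$ independent pairs. Let $Q$ be the law obtained by drawing $V_{i-1}$ as under $P^*$ and then reading fair bits. The left side of (5) equals
$$D_{\rm KL}(P^*\|Q)+H(W^i\mid Z^i,V_{i-1},V_i).$$
By Pinsker's inequality, $P^*$ and $Q$ are within total variation distance $10^{-3}$. Moreover, $H(\omega\mid Z^i)\le2S+1$ under $P^*$.

Let $\Gamma:=200(2S+1)$. Call $(z,\omega)$ *good* if
$$|P^*(z,\omega)/Q(z,\omega)-1|\le\tfrac12\quad\text{and}\quad P^*(\omega\mid z)\ge2^{-\Gamma}.$$
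By Markov's inequality, the first condition fails with $Q$-probability at most $0.004$. The second fails with $P^*$-probability at most $0.005$, and so with $Q$-probability at most $0.006$. Thus $Q(\text{good})\ge0.99$. On good pairs,
$$f(z,\omega):=\log\frac{p(z)}{Q(z,\omega)}\in[-1,\Gamma+1].$$

**Step 2: a sum of cross-ratios is concentrated.** Under $Q$, given $\omega$, the segments $X_1,(Y_1,X_2),\dots,Y_n$ are independent. The law of each depends only on its two bounding nodes. Draw $\omega$, and then two independent copies of every segment. Write $(x_j,y_j)$ and $(x'_j,y'_j)$ for the two versions of pair $j$.

Form four strings $z_{00},z_{01},z_{10},z_{11}$. The first subscript selects the copy used in all even segments, and the second selects the copy used in all odd segments. Each string, together with $\omega$, has law $Q$. Consider
$$f(z_{00},\omega)+f(z_{11},\omega)-f(z_{01},\omega)-f(z_{10},\omega).$$
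The terms involving $Q$ cancel, since $\log Q$ is additive over segments. What remains is $\sum_j\kappa_j$, where
$$\kappa_j:=\log\frac{F(x_j,y_j)F(x'_j,y'_j)}{F(x_j,y'_j)F(x'_j,y_j)}.$$
By Step 1 and a union bound,
$$\Pr\Big[\Big|\sum_j\kappa_j\Big|\le2(\Gamma+2)\Big]\ge0.96.\tag{6}$$

**Step 3: many cross-ratios are bounded away from one.** Fix $j$, drop the subscript, and let $t:=\langle x-x',y-y'\rangle\in\mathbb Z$. By (3) and the choice of $\eta$,
$$\big|F(x,y)F(x',y')-F(x,y')F(x',y)-4\eta^2t\big|\le2\eta^2.$$
Both products lie in $(0,2]$, so $t\ne0$ implies $|\kappa_j|\ge\eta^2$. We show that $\Pr[t=0]\le0.6$.

Let $\alpha,\beta$ be the laws of $x,y$ given $\omega$. Call a value *heavy* if its conditional probability exceeds $q^{-3r/4}$, and *light* otherwise. There are at most $2^{2S}$ possible laws $\alpha$. So the values that are heavy for at least one of them form a fraction at most $2^{2S}q^{-r/4}\le q^{-r/8}$ of $\Omega$. The marginal law of $x$ is within $10^{-3}$ of uniform. Hence $x$ is heavy with probability at most $q^{-r/8}+10^{-3}$, and the same holds for $y$.

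Now condition on $\omega,x',y'$, and use $\mathbf 1[t=0]\le\frac12(1+\cos(2\pi t/q))$. The matrix with entries $\exp(2\pi\mathrm i\,t/q)$, indexed by $x$ and $y$, is the Fourier matrix of $\mathbb Z_q^r$ with its rows and columns permuted. Its operator norm is $q^{r/2}$. The light parts of $\alpha$ and $\beta$ each have Euclidean norm at most $q^{-3r/8}$. Therefore
$$\Pr[t=0]\le\tfrac12+\tfrac12q^{-r/4}+2\big(q^{-r/8}+10^{-3}\big)\le0.6.$$
The expected fraction of indices with $|\kappa_j|\ge\eta^2$ is thus at least $0.4$. It follows that, with probability at least $1/3$, there are at least $n/10$ such indices.

**Step 4: the sum cannot be concentrated.** Swap the two copies of each segment independently at random, and record the swaps by signs $\sigma_0,\dots,\sigma_n$. This preserves the joint law and multiplies $\kappa_j$ by $\sigma_{j-1}\sigma_j$. These $n$ products are independent uniform signs.

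We apply the Littlewood–Offord inequality of Erdős (1945). It states that if at least $n'$ coefficients have absolute value at least $a$, then a uniformly signed sum lies in any open interval of length $2a$ with probability at most $\binom{n'}{\lfloor n'/2\rfloor}2^{-n'}\le1/\sqrt{n'}$. The interval in (6) is covered by at most $5(\Gamma+2)/\eta^2$ open intervals of length $2\eta^2$. With Step 3, this gives
$$\Pr\Big[\Big|\sum_j\kappa_j\Big|\le2(\Gamma+2)\Big]\le\frac23+\frac{5(\Gamma+2)}{\eta^2\sqrt{n/10}}.$$
Since $\Gamma=O(rb)$, the right side is less than $0.96$ when $C_1$ is large enough. This contradicts (6). Hence $S>rb/16=\Omega(k\log N)$. ∎
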